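# Iterative Class Rectification Beyond Two Classes: Collapse, Perpetual Rotation, and Exponential Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Class Rectification (ICR) post-processes an embedding so that the class means become orthogonal and can serve as coordinate axes. Its convergence guarantee covers two classes lying in disjoint cones. We show that this guarantee fails for every number of classes $k\ge3$, however tight the clusters are. Near every linearly dependent configuration of unit vectors, including the simplex of neural collapse, we construct an open set of datasets with independent means that ICR drives geometrically fast toward linear dependence. Good conditioning does not restore the guarantee: on other datasets, with nearly orthonormal means and disjoint cones of radius $O(k^{-1/4})$, every iteration is a rigid rotation. Finally, there are one-point classes that ICR orthogonalizes at once, but with a map whose Lipschitz constant is exponential in $k$.

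## 1 Introduction

An embedding is easier to read when each class owns a coordinate. The paper *One-Hot Encoding Strikes Back* [OHE] obtains such coordinates with ICR. The method visits the classes in Gram–Schmidt fashion, applies a continuous, norm-preserving *graded rotation* (Dev et al., 2021) for each, and recomputes the means. Graded rotations do not commute with averaging, so the process is repeated.

The convergence theorem in [OHE] concerns two classes in disjoint cones whose means form an acute angle. That paper suggests that disjointness is more than is needed, and it runs the method on 100 classes. One would therefore expect convergence for any number of sufficiently tight, well-separated clusters. We show that this is false.

Our results are the following.

1. **Collapse (Theorem 1).** For $k\ge3$, every neighborhood of every linearly dependent configuration contains an open set of datasets on which ICR is well defined but never orthogonalizes. So no hypothesis on cluster radii and pairwise separation alone gives convergence.

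2. **Perpetual rotation (Theorem 2).** For $k\ge3$, there are datasets in disjoint cones, with means arbitrarily close to orthonormal, on which ICR never changes a dot product. So any radius that guarantees convergence is $O(k^{-1/4})$, even for well-conditioned means.

3. **Exponential sensitivity (Theorem 3).** On an explicit family of one-point classes with fixed correlations, an input perturbation of size $e^{-\Omega(k)}$ can change the rectified output by a constant. With well-conditioned means the Lipschitz constant can still be $e^{\Omega(\sqrt k)}$.

To our knowledge, the two-class theorem is the only published convergence result for ICR. Its predecessor ISR (Aboagye et al., 2023) was observed not always to converge quickly on three subspaces, but we know of no example of non-convergence. For single vectors the picture is positive: random pairwise orthogonalization converges almost surely from every independent start (Shah & Detherage, 2024). Independent class means can also be orthogonalized by one linear map, such as that of Löwdin (1950), if norms may change. The failures below therefore belong to the algorithm and not to the task. They also differ from Kahan's (1966) example for pivoted Gram–Schmidt, since they depend on the nonlinearity of the steps.

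**Example.** Put three tight clusters near $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$ in $\mathbb R^3$. Let most points lie just below the plane of $e_1,e_2$ and a few lie just above it, with twice as many above in the third class. The third mean is then slightly out of the plane, and ICR opens this small angle to a right angle.

However, no data lie in the sector that it opens. The bulk of the third class stays behind, while the few points above the plane are thrown far away. Each later iteration roughly halves the remaining angle. Two dot products stay near $0.71$ forever.

## 2 Algorithmic Framework

A dataset consists of finite classes $X_1,\dots,X_k\subset\mathbb R^d$, with $d\ge k$ and repeated points allowed. We write $m_j$ for the mean of $X_j$ and $v_j=m_j/\|m_j\|$. The Rocchio classifier ranks the classes of a point $x$ by $\langle x,v_j\rangle$.

**Graded rotation.** Let $u,n$ be orthonormal and let $0<\theta\le\pi/2$. Put
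$$\varepsilon=\frac\pi2-\theta,\qquad a=\frac{\pi}{2\theta},\qquad b=\frac{\pi}{2(\pi-\theta)}.$$
Define $g(\psi)=a\psi$ on $[0,\theta]$ and $g(\psi)=b\psi$ on $[\theta-\pi,0]$, and extend by $g(\psi+\pi)=g(\psi)+\pi$. The graded rotation $R_{u,n,\theta}$ acts by
$$\rho(u\cos\psi+n\sin\psi)\mapsto\rho(u\cos g(\psi)+n\sin g(\psi)),\qquad \rho\in\mathbb R,$$
and keeps the component orthogonal to $u$ and $n$.

**Multi-class ICR.** MultiICR repeats the following sweep.

> **Algorithm 1** One sweep of MultiICR [OHE]
>
> 1. Find the pair $i\ne j$ minimizing $|\langle v_i,v_j\rangle|$. Mark one class as processed and select the other.
> 2. Let $S$ be the span of the processed means. Write the selected normalized mean as $u\cos\theta+n\sin\theta$, with unit vectors $u\in S$, $n\perp S$ and $0<\theta\le\pi/2$.
> 3. Apply $R_{u,n,\theta}$ to all data, recompute the means, and mark the selected class as processed.
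> 4. If classes remain, select the remaining class $j$ minimizing $\sum_{l\text{ processed}}\langle v_l,v_j\rangle^2$ and return to line 2.

We call lines 2–3 a *step*. Ties may be broken arbitrarily. The final alignment with coordinate axes is an isometry, and we omit it.

**Reading of the pseudocode.** We follow the prose of [OHE] in two places where its pseudocode differs. First, line 12 of its Algorithm 3 passes two already orthogonal vectors to the rotation, which would do nothing. Its text rectifies a mean against its projection, as above. Second, its Algorithm 5 departs from the formula of Dev et al. (2021) in two signs and an arccosine. We use the original formula, as does the convergence proof in [OHE].

### 2.1 Limits of MultiICR

We state the results here and give full proofs in Appendix B. The clustering hypothesis of [OHE] is the following.

**Assumption 1** *Each class lies in a circular cone around its mean, and distinct cones meet only at the origin.*

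**Theorem 1 (Collapse)** *Let $d\ge k\ge3$, let $w_1,\dots,w_k\in\mathbb R^d$ be linearly dependent unit vectors, and let $\phi>0$. For some $N$ there is a nonempty open set of datasets with $N$ points per class, including datasets of unit vectors, with the following properties. Every point of $X_j$ is within $\phi$ of $w_j$, the means are independent, and every step of MultiICR is well defined. After renumbering the classes:*

*(a) after every sweep, $\max_{j<k}|\langle v_j,v_k\rangle|\ge1/\sqrt k$;*

*(b) after $t$ sweeps, the angle between $v_k$ and $\mathrm{span}(v_1,\dots,v_{k-1})$ is $O(2^{-t})$;*

*(c) for all large $t$, two points of class $k$ have cosine below $-0.99$ with $v_k$, and the Rocchio classifier ranks their own class last.*

If the $w_j$ are distinct and $\phi$ is small, these datasets satisfy Assumption 1 and are classified perfectly before ICR is applied.

*Proof Sketch.* As in the example, one sweep splits each class into a core and one or two strays. From then on, the last step of each sweep sees all data in its contracting sector, where it multiplies angles by about $1/2$. The other steps only repair small errors among the first $k-1$ means. All deviations from this picture are summable, so the data are trapped. □

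The dependence of the $w_j$ cannot be dropped. A routine perturbation argument (Remark 8) shows that every independent configuration has a neighborhood on which MultiICR converges. The next theorem shows that this neighborhood must shrink with $k$, even around an orthonormal configuration.

**Theorem 2 (Perpetual rotation)** *Let $d\ge k\ge3$, $0<\theta<\pi/2$ and $h=(k-1)^{-1/4}$. There is a dataset with two points per class on which every sweep acts as a rigid rotation. The Gram matrix of its means has extreme eigenvalues $1\pm\cos\theta$ at all times. Assumption 1 holds in each of these cases:*

*(a) $k\ge3$ and $\theta$ is close enough to $\pi/2$. All cone radii tend to $\arctan h$ as $\theta\to\pi/2$.*

*(b) $k\ge82$ and $\theta$ is arbitrary. All cone radii are at most $2h$.*

*Proof Sketch.* A graded rotation turns certain pairs of lines through the same angle. We make all data project onto one such pair. The cones can be disjoint in $\mathbb R^d$ although their planar projections are not. □

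At $k=2$ the radius in (a) would be $\pi/4$, so the cones would touch. The construction thus stops exactly where the two-class theorem begins.

Continuity is the reason to prefer ICR to DCR, the one-pass discontinuous method of [OHE]. Our last result measures that continuity. For $0<\theta<\pi/2$ and the standard basis $e_j$, consider the one-point classes
$$v_1=e_1,\qquad v_2=e_2,\qquad v_j=\frac{e_1+e_2}{\sqrt2}\cos\theta+e_j\sin\theta\quad(3\le j\le k).\tag{1}$$

**Theorem 3 (Exponential sensitivity)** *MultiICR orthogonalizes (1) in one sweep. The resulting map $f:\mathbb R^d\to\mathbb R^d$ satisfies*
$$\Big(\frac{\pi\sin\theta}{2\theta}\Big)^{k-2}\le\mathrm{Lip}(f)\le\Big(\frac{\pi}{2\theta}\Big)^{k-2}.$$

*(a) For fixed $\theta$ there is $c>0$ such that, for all large $k$, some unit vector $x$ and some $x'$ satisfy $\|x-x'\|\le e^{-ck}$ and $\|f(x)-f(x')\|\ge c$.*

*(b) If $\cos\theta=\mu/(2\sqrt k)$ with $0<\mu<1$, then the Gram matrix of (1) has eigenvalues in $[1-\mu,1+\mu]$, yet $\mathrm{Lip}(f)=e^{\Theta(\mu\sqrt k)}$.*

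*Proof Sketch.* All $k-2$ nontrivial steps share the direction $e_1+e_2$, and each reads a fresh input coordinate. We choose these coordinates so that the stretches along the shared direction multiply. □

## 3 Relation to Reported Experiments

We ran no experiments, but the examples can be compared with the numbers in [OHE].

**Nearly dependent means.** The regular simplex, with all dot products $-1/(k-1)$, is linearly dependent. It is the configuration familiar from neural collapse (Papyan et al., 2020). On CIFAR-10, [OHE] reports the simplex value $0.1111=1/9$ as the average absolute dot product of CIDER features. This is also where ICR is slowest there (its Table 8):

| Features | Average dot product, before → after 5 sweeps | Compactness, before → after |
|---|---|---|
| OPL | $0.0058\to5.8\cdot10^{-12}$ | $0.9991\to0.9991$ |
| CIDER | $0.1111\to0.0143$ | $0.9859\to0.8601$ |

The CIDER run does make progress, so it is not in our open set. Theorem 1 shows that progress cannot be guaranteed near that configuration.

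**Sensitivity with 100 classes.** Take $k=100$ and $\cos^2\theta=1/8$ in (1). The average dot product is about $0.13$, matching OPL on CIFAR-100. Theorem 3 gives $\mathrm{Lip}(f)>10^8$. The linear map taking each $v_j$ to $e_j$ has norm below $4.1$.

## 4 Conclusion & Discussion

The two-class guarantee for ICR does not extend to three classes. A multi-class guarantee phrased through cluster radii must keep the means away from linear dependence, and it must use radii that shrink at least as fast as $k^{-1/4}$. Even radius zero does not give a Lipschitz bound polynomial in $k$.

These are worst-case statements. The datasets of Theorem 1 are robust to perturbation but have nearly dependent means. Those of Theorem 2 can be well conditioned, but we do not show that they are robust. The exact radius needed for well-conditioned means is not determined here.

## A Facts about Graded Rotations

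Let $R=R_{u,n,\theta}$.

**(R1)** $R$ is a norm-preserving homeomorphism with $R(\lambda x)=\lambda R(x)$. It moves points only along $\mathrm{span}(u,n)$, fixes $n^\perp$ pointwise, and sends $u\cos\theta+n\sin\theta$ to $n$.

**(R2)** $R$ is $a$-Lipschitz and $\|R(x)-x\|\le\varepsilon\|x\|$. If $\theta\ge\pi/4$, then $R-I$ is $3\varepsilon$-Lipschitz. Indeed, the planar Jacobian stretches the angular direction by $g'$ and then rotates by $g(\psi)-\psi$. Here $|g'-1|\le\varepsilon/\theta$ and $|g(\psi)-\psi|\le\varepsilon$.

**(R3)** For a fixed order of the classes, a sweep is continuous in the data wherever the means stay independent. When $\theta=\pi/2$ the vector $u$ is undetermined, but then $R=I$ and continuity follows from (R2).

**(R4)** The algorithm commutes with orthogonal maps. Exchanging the roles of the first two classes changes the output only by a rotation. In either case, the first step uniformly rescales the four sectors between their two lines to right angles.

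## B Proofs

### B.1 Collapse

We first control the steps among classes that are already nearly orthogonal.

**Lemma 4** *Let $e_1,\dots,e_p$ be orthonormal, with $2\le p\le k$. Suppose $\mathrm{avg}_{x\in X_j}\|x-e_j\|\le\tau$ for $j\le p$, where $\tau$ is small enough in terms of $k$. Put $E=\max_{i<j\le p}|\langle m_i,m_j\rangle|$. If a sweep begins with these $p$ classes in any order, then its first $p-1$ steps move each $x$ by $O(E\|x\|)$ and replace $E$ by $O(\tau E)$. The constants depend only on $k$.*

*Proof.* Note that $E=O(\tau)$. Number the classes in the order they are processed. Suppose that, before the step for class $i$, each $x$ has moved by $O(E\|x\|)$ and the first $i-1$ means have pairwise dot products $O(\tau E)$.

All $p$ means are then within $O(\tau)$ of the $e_j$ and have pairwise dot products $O(E)$. So this step has $\varepsilon=O(E)$, and it moves each $x$ by $O(E\|x\|)$. Since $\mathrm{avg}_{X_j}\|x-m_j\|=O(\tau)$, (R2) shows that the new mean of class $j\le p$ is
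$$m_j+\mathrm{avg}_{x\in X_j}(R-I)(x)=R(m_j)+O(\tau E).$$
Now $R$ fixes $m_1,\dots,m_{i-1}$, and $R(m_i)$ is orthogonal to them. This completes the induction. □

We next define the trapping region. Fix orthonormal vectors $e_1,\dots,e_{k-1},n_0$ and a unit vector $u_0=\sum_{j<k}r_je_j$ with every $r_j\neq0$. For this subsection put $e_k=u_0$ and $r_k=1$. Constants depend only on $k$ and $\min_j|r_j|$.

Each class has $N\ge3$ points, and $\eta=1/N$. One point of each class $j<k$ and two points of class $k$ are *strays*. The rest are *core* points. The model position of a stray is the unit vector
$$o_j(G)=e_j-r_ju_0+r_j(-u_0\cos G+n_0\sin G).$$
Write $H=\mathrm{span}(m_1,\dots,m_{k-1})$ and $E=\max_{i<j<k}|\langle m_i,m_j\rangle|$.

**Definition 5** *Let $0<G\le\pi/2$ and $\tau\ge\eta$. A dataset is $(G,\tau)$-trapped if there is a unit vector $n\perp H$, with $m_k\in H+\mathbb Rn$ and $\|n-n_0\|<\tau$, such that for every $j\le k$ and $x\in X_j$:*
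$$\begin{array}{lll}
\text{core:}&\|x-e_j\|<\tau,&|\langle x,n\rangle+\eta r_j\sin G|<\tau\eta G;\\[2pt]
\text{stray:}&\|x-o_j(G)\|<\tau,&|\langle x,n\rangle-r_j\sin G|<\tau G.
\end{array}$$

We call the left inequalities *position bounds* and the right ones *height bounds*. In a trapped dataset $m_j=e_j+O(\tau)$ for all $j\le k$, so $E=O(\tau)$.

**Lemma 6** *There are constants $\tau_*,C>0$ such that, on a $(G,\tau)$-trapped dataset with $\tau\le\tau_*$, the sweep is well defined and its output is $(G',\tau')$-trapped, where*
$$\tfrac12<\frac{G'}{G}\le\min\{\tfrac23,\tfrac12+CG\},\qquad\tau'=(\tau+CE)(1+CG).$$
*The new value of $E$ is at most $E/2+C\eta G$.*

*Proof.* **The first $k-1$ classes.** Their normalized means have pairwise dot products $O(\tau)$, whereas $\langle v_j,v_k\rangle=r_j+O(\tau)$. By Lemma 4, this persists as long as only they are processed. So class $k$ is selected last.

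The steps before it move points along $H$, so they preserve $H$ and every height $\langle x,n\rangle$. By Lemma 4, they leave a $(G,\sigma)$-trapped dataset with $\sigma=\tau+O(E)$, and they at least halve $E$. From now on $x$ and $m_j$ refer to this dataset. We freely use $\eta\le\sigma$ and $\sin G\ge2G/\pi$.

**The last step.** Averaging the height bounds over class $k$ gives
$$\langle m_k,n\rangle=-(1-2\eta)\eta\sin G+2\eta\sin G+O(\sigma\eta G)=\eta\sin G\,(1+O(\sigma))>0.\tag{2}$$
So the step is well defined and uses the normal $n$. It has $u=u_0+O(\sigma)$, $\theta=O(\eta G)$ and $b=\frac12+O(\eta G)$. Set $G'=bG$.

Write $(\langle x,u\rangle,\langle x,n\rangle)=\rho(\cos\psi,\sin\psi)$, allowing $\rho<0$. For a core point this pair is
$$r_j\big(1+O(\sigma),\ -\eta\sin G\,(1+O(\sigma))\big).$$
For a stray it is
$$-r_j\big(\cos G+O(\sigma),\ -\sin G\,(1+O(\sigma))\big).$$
The last vector has cross product $O(\sigma G)$ with $(\cos G,-\sin G)$. We may therefore take
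$$\begin{array}{lll}
\text{core:}&\rho=r_j+O(\sigma),&\psi=-\eta\sin G\,(1+O(\sigma));\\[2pt]
\text{stray:}&\rho=-r_j+O(\sigma),&\psi=-G\,(1+O(\sigma)).
\end{array}\tag{3}$$
All these angles lie in $(\theta-\pi,0)$. Hence the step replaces every $\psi$ by $b\psi$. Primes will denote values after the step.

**Positions.** The displacement is
$$x'-x=\rho\big[(\cos b\psi-\cos\psi)u+(\sin b\psi-\sin\psi)n\big].$$
By (3), this is $O(\eta G)$ for a core point and $o_j(G')-o_j(G)+O(\sigma G)$ for a stray. So the position bounds hold with parameter $\sigma(1+O(G))$. Each mean moves by $O(\eta G)$, which gives the claimed bound on $E$.

**Heights along the old normal.** Let $z=\langle x,n\rangle$ and $z'=\langle x',n\rangle$. Then $z'=\chi(\psi)z$, where $\chi(\psi)=\sin(b\psi)/\sin\psi$. This function is even. Uniformly for $|\psi|\le2$ and $b\in[\frac12,1]$, it satisfies $\chi(\psi)=b+O(\psi^2)$ and $\chi'(\psi)=O(|\psi|)$.

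Put $q=\sin G'-b\sin G=O(G^3)$. For a core point, (3) gives
$$z'=bz+O(\eta^3G^3).\tag{4}$$
For a stray, $\chi(\psi)=\chi(G)+O(\sigma G^2)$ and $z=r_j\sin G+O(\sigma G)$. Since $(\chi(G)-b)\sin G=q$, we get
$$z'=bz+r_jq+O(\sigma G^3).\tag{5}$$
For $j<k$, the average of $z$ over $X_j$ is exactly zero. Therefore
$$\langle m_j',n\rangle=\eta r_jq+O(\sigma\eta G^3)\qquad(j<k).\tag{6}$$

**The new normal.** The projections of $m_1',\dots,m_{k-1}'$ to $H$ form a nearly orthonormal basis of $H$. So a unique $\ell\in H$ satisfies $\langle\ell,m_j'\rangle=\langle n,m_j'\rangle$ for all $j<k$. Since $u\in H$ and $\langle u,m_j'\rangle=r_j+O(\sigma)$, (6) gives
$$\ell=\eta q\,u+O(\sigma\eta G^3).$$
Let $n'=(n-\ell)/\|n-\ell\|$. Then $n'\perp H'$, $\|n'-n\|=O(\eta G^3)$, and $\|n-\ell\|=1+O(\eta^2G^6)$. All new means lie in $H+\mathbb Rn$, which equals $H'+\mathbb Rn'$ by dimension.

**Heights along the new normal.** For a core point write $z=-\eta r_j\sin G+\xi$, with $|\xi|<\sigma\eta G$. By (4),
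$$\langle x',n'\rangle=bz-\eta qr_j+O(\sigma\eta G^3)=-\eta r_j\sin G'+b\xi+O(\sigma\eta G^3).$$
For a stray write $z=r_j\sin G+\xi$, with $|\xi|<\sigma G$. By (5) and $\|\ell\|=O(\sigma G^3)$,
$$\langle x',n'\rangle=r_j\sin G'+b\xi+O(\sigma G^3).$$
Since $bG=G'>G/2$, both height bounds hold at $G'$ with parameter $\sigma(1+O(G^2))$. Enlarging $C$ finishes the proof. □

**Lemma 7** *There is a constant $K$ such that, if $K\eta\le\tau_*$, a $(\pi/2,2\eta)$-trapped dataset is $(G_t,K\eta)$-trapped after every number $t\ge0$ of sweeps, with $G_t=O(2^{-t})$.*

*Proof.* As long as Lemma 6 applies, $\sum G_t\le3\pi/2$. Summing its bound on $E$ gives
$$\sum E_t\le2E_0+2C\eta\sum G_t=O(\eta).$$
Hence every parameter it produces satisfies
$$\tau_t\le\Big(2\eta+C\sum_{s<t} E_s\Big)\exp\Big(C\sum_{s<t} G_s\Big)\le K\eta,$$
with $K$ independent of $t$ and $\eta$. By induction, Lemma 6 applies forever. Finally, $G_t\le\frac\pi2\,2^{-t}\prod_s(1+2CG_s)=O(2^{-t})$. □

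*Proof of Theorem 1.* **A generic configuration.** Choose a $(k-1)$-dimensional subspace $H_0$ containing the $w_j$, and a unit vector $n_0\perp H_0$. Perturb the $w_j$ on the unit sphere of $H_0$ so that any $k-1$ of them are independent.

Consider the first $k-2$ steps on the one-point classes $\{w_j\}$. By (R1), the processed means are orthonormal and span the same space $S$ as their originals. The steps so far preserve the norm of the projection $P_S$ onto $S$. So line 4 of Algorithm 1 compares the numbers $\|P_Sw_j\|^2$.

Whenever there is a choice, $S$ is a proper nonzero subspace of $H_0$. A further small perturbation therefore removes all ties in lines 1 and 4. Renumber the classes so that the order is $1,\dots,k$. By (R4), the order within the first pair does not matter.

Let $F$ be the composition of these $k-2$ steps. It is determined by $w_1,\dots,w_{k-1}$ and restricts to a homeomorphism of the unit sphere of $H_0$. The vectors $e_j=F(w_j)$, $j<k$, are orthonormal. Perturb $w_k$ once more, keeping the order, so that $u_0=F(w_k)$ has all $r_j=\langle u_0,e_j\rangle$ nonzero. These perturbations can total less than $\phi/2$. They fix the constants above, and we now fix a large $N$.

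**The data.** For small $\delta>0$, let class $j$ consist of the unit vectors $\sqrt{1-z^2}\,w_j+zn_0$, where
$$z=r_j\delta\ \text{ for strays},\qquad z=-\frac{r_j\delta\eta}{1-\eta}\ \text{ for core points}.$$
The mean of $z$ is $0$ for $j<k$ and $\delta\eta/(1-\eta)$ for $j=k$. So the means are independent.

The $H_0$-components of each class lie on one ray. For small $\delta$, the order is therefore still $1,\dots,k$ without ties, and the first $k-2$ steps compose to $F$.

The last step uses $u_0$, $n_0$ and $\theta=\delta\eta/(1-\eta)+O(\delta^3)$. In its plane, points of class $j$ have $\rho=r_j+O(\delta^2)$. Core points have $\psi=-\delta\eta/(1-\eta)+O(\delta^3)<0$. Strays have $\psi=\delta+O(\delta^3)>\theta$.

As $\delta\to0$, the new angles tend to $0$ for core points and to $\pi/2$ for strays. So the output tends to the dataset $X^*$ with core points $e_j$ and strays $o_j(\pi/2)$.

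**Entering the trap.** For $j<k$, the means of $X^*$ are $e_j+\eta r_j(n_0-u_0)$. They are orthogonal to
$$n=\frac{(1-\eta)n_0-\eta u_0}{s},\qquad s=\sqrt{(1-\eta)^2+\eta^2}\in[1-\eta,1].$$
Core points have height $-\eta r_j/s$, strays have height $(1-\eta)r_j/s$, and $m_k$ has height $\eta/s>0$. Also $\|n-n_0\|\le\eta/(1-\eta)<2\eta$. Thus $X^*$ has independent means and is $(\pi/2,2\eta)$-trapped.

The inequalities in Definition 5 are strict, and $n$ varies continuously near independent means. So a neighborhood of $X^*$ is trapped. Fix $\delta$ so small that the first sweep lands inside it and all points start within distance less than $\phi$ of the original $w_j$. By (R3) and the absence of ties, both properties hold on an open set of datasets around ours.

**Conclusions.** Lemma 7 applies throughout this open set. After each sweep, $\langle v_j,v_k\rangle=r_j+O(\eta)$ for $j<k$, and some such $|r_j|$ is at least $1/\sqrt{k-1}$. For $N$ large this gives (a).

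Equation (2) and $G_t=O(2^{-t})$ give (b).

For large $t$, the strays of class $k$ equal $-u_0+O(\eta)$. Their score is $-1+O(\eta)$ for class $k$ and $-r_j+O(\eta)$ for class $j<k$. Since $k\ge3$ and all $r_j\ne0$, we have $|r_j|<1$ for $j<k$. This gives (c). □

**Remark 8** Suppose instead that the $w_j$ are independent. In each of the finitely many orders, a sweep sends the one-point classes to an orthonormal frame. By (R3), for any $\tau>0$ it sends sufficiently tight clusters around the $w_j$ to within $\tau$ of that frame.

For small $\tau$, Lemma 4 with $p=k$ shows that each later sweep at least halves $E$ and moves points by $O(E)$. The total movement is $O(\tau)$, so the lemma keeps applying. Hence the means converge to orthogonal vectors.

### B.2 Perpetual rotation

*Proof of Theorem 2.* Let $e_1,\dots,e_{k-1},n$ be orthonormal. Put $u=h^2\sum_{j<k}e_j$, a unit vector, and $y_\psi=u\cos\psi+n\sin\psi$. The means will be $m_j=e_j$ for $j<k$ and $m_k=y_\theta$. Their Gram matrix has eigenvalues $1$ and $1\pm\cos\theta$.

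Set
$$\omega=2\arctan h,\qquad\alpha=\theta-\frac{\omega\theta}\pi,\qquad\beta=\theta+\frac{\omega(\pi-\theta)}\pi.$$
Then $\beta-\alpha=\omega$, and
$$g(\alpha)-\alpha=g(\beta)-\beta=\varepsilon(1-\omega/\pi).\tag{7}$$
Write the projection of $m_j$ to $\mathrm{span}(u,n)$ as $A_jy_\alpha+B_jy_\beta$. Define
$$X_j=\{m_j+d_j,\ m_j-d_j\},\qquad d_j=A_jy_\alpha-B_jy_\beta.$$
The two points project to $2A_jy_\alpha$ and $2B_jy_\beta$.

The first $k-1$ means are mutually orthogonal, and none is orthogonal to $m_k$. So class $k$ is selected last, and all earlier steps are the identity. The last step is $R_{u,n,\theta}$. By (7), it agrees on all data with one rigid rotation. By (R4), every later sweep behaves in the same way.

It remains to bound the radii. Since $\alpha<\theta<\beta$, we have $A_k,B_k>0$. So class $k$ has radius $\omega(\pi-\theta)/\pi\le2h$. For $j<k$, using $\sin\omega=2h/(1+h^2)$,
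$$d_j=\frac{h^2(y_\alpha\sin\beta+y_\beta\sin\alpha)}{\sin\omega},\qquad\|d_j\|\le h(1+h^2).$$

For (a), let $\theta\to\pi/2$. Then $d_j\to hn$ for $j<k$, and the radius of class $k$ tends to $\omega/2$. So all radii tend to $\arctan h<\pi/4$, while all angles between means tend to $\pi/2$.

For (b), we have $h\le1/3$. The first $k-1$ radii are at most $\arcsin(h(1+h^2))\le2h$. Angles between means are at least $\arccos(1/9)>4/3\ge4h$. □

### B.3 Exponential sensitivity

*Proof of Theorem 3.* Put $u=(e_1+e_2)/\sqrt2$. The only orthogonal pair in (1) is $v_1,v_2$, so it comes first. By symmetry, we may assume the rest come in the order $3,\dots,k$.

The step for class $i$ is $R_{u,e_i,\theta}$. It sends $v_i$ to $e_i$ and fixes all other means. Thus one sweep orthogonalizes, later sweeps are the identity, and (R2) gives the upper bound.

Consider an input $s_2u+\sum_{i\ge3}z_ie_i$. The coordinate $z_i$ is untouched before the step for class $i$. After that step, the $u$-coordinate is $s_i=\Phi(s_{i-1},z_i)$, where $\Phi(\rho\cos\psi,\rho\sin\psi)=\rho\cos g(\psi)$. Differentiating gives
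$$\partial_s\Phi=D(\psi):=\cos\psi\cos g(\psi)+g'(\psi)\sin\psi\sin g(\psi).$$
Fix $\psi\in(0,\theta)$. Take $s_2=1$ and choose $z_i=s_{i-1}\tan\psi$ recursively, so that every $s_i$ is positive. With the $z_i$ held fixed, $\partial s_k/\partial s_2=D(\psi)^{k-2}$. As $\psi\uparrow\theta$, $D(\psi)\to a\sin\theta$. This proves the lower bound.

For (a), we build a block of $p+2$ coordinates $z_i$ that takes $s=0$ back to $0$.

- The first coordinate is $-1$. It gives $s=\cos(b\pi/2)>0$, with derivative $b\sin(b\pi/2)>0$.
- Each of the next $p$ coordinates is $s\tan(\theta/2)$, for the current value of $s$. It keeps $s$ positive and has derivative
$$D(\theta/2)=\frac1{\sqrt2}\Big(\cos\frac\theta2+\frac{\pi}{2\theta}\sin\frac\theta2\Big).$$
This expression decreases strictly in $\theta$ and equals $1$ at $\pi/2$, so it exceeds $1$.
- The last coordinate is $s\tan\theta$. It returns $s$ to $0$, with right derivative $a\sin\theta>1$.

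Freeze these coordinates, and let $\Psi$ be the induced map on $s$. Then $\Psi(0)=0$. For $p$ large in terms of $\theta$, its right derivative at $0$ exceeds $1$. So $\Psi(\delta)=\lambda\delta$ for some $\delta>0$ and $\lambda>1$. By homogeneity, the block scaled by $\lambda^q$ takes $0$ to $0$ and $\lambda^q\delta$ to $\lambda^{q+1}\delta$.

Let $Q=\lfloor(k-2)/(p+2)\rfloor$. Form $z\in\mathrm{span}(e_3,\dots,e_k)$ from the scaled blocks for $q=0,\dots,Q-1$, padded with zeros. Then $\|z\|=\Theta(\lambda^Q)$, with constants depending only on $\theta$. Put
$$x=\frac{z}{\|z\|},\qquad x'=\frac{z+\delta u}{\|z\|}.$$
These inputs differ by $O(\lambda^{-Q})$. The $u$-coordinates of their outputs differ by $\lambda^Q\delta/\|z\|=\Omega(1)$. This proves (a).

For (b), the Gram matrix differs from $I$ in operator norm by at most $\sqrt k\cos\theta+k\cos^2\theta\le\mu$. Here $\varepsilon=\Theta(\mu/\sqrt k)$, and both $\log a$ and $\log(a\sin\theta)$ are $\Theta(\varepsilon)$. The two bounds on $\mathrm{Lip}(f)$ give the claim. □
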